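\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\df}{def}

\title{Stochastic Choice, Context Effects, and a Dichotomy for Aggregation over Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a population whose members follow a given stochastic choice rule but may rank $n$ alternatives differently on each of $k$ attributes, with $k$ fixed. The rule uses only the attribute rankings within the menu and is otherwise arbitrary. We determine exactly when the population's choice probabilities have a concise linear characterization, as those of random utility do by Falmagne's theorem. If the rule is additive across attributes, $kn2^{n-1}$ inequalities suffice. For every other rule the smallest characterization has $n^{\Theta(n)}$ inequalities, which is polynomially related to the number of types. This remains true when auxiliary variables and an error of $n^{-13}$ are allowed. An additive rule with concave scores reproduces the Attraction and Compromise Effects in their weak, ranking form. But no rule under which each of two options wins a majority in the presence of its own decoy has a concise linear characterization.
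\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A decision maker (DM) who ranks the alternatives on several attributes must somehow combine the rankings. Basu Mallik, Bhattacharya and Bhowmik (2026) characterize two ways of doing so under limited attention. Their Multiplicative Attention Rule (MAR) takes a product across attributes, and their Additive Attention Rule (AAR) takes an average of weighted ranks. They argue that the form of aggregation governs which context effects can arise. They leave open the characterization of rules that produce both the Attraction Effect (Huber, Payne and Puto, 1982) and the Compromise Effect (Simonson, 1989).

Their characterizations hold the attribute rankings fixed. Choice frequencies, however, are usually collected from people whose rankings differ and are not observed. Two settings illustrate this.
\begin{enumerate}
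\item Tenants compare flats by commute and by neighbourhood. They work in different places and like different streets, so each has her own pair of rankings. A letting platform records only the share who choose each flat from each list.
\item Shoppers compare coats by comfort and by appearance. The retailer can vary which attributes are displayed, but she cannot see how any one shopper ranks the coats on them.
\end{enumerate}

For a single ranking, maximized without error, the implications of such heterogeneity are known. Although there are $n!$ rankings of $n$ alternatives, Falmagne (1978) showed that the random utility model is described by the $n2^{n-1}$ inequalities of Block and Marschak (1960), one for each observed probability. We ask which ways of aggregating attributes admit a theorem of this kind. The following example shows what is at stake.

\begin{example}\label{eg}
Let $x\succ_a x'\succ_a y\succ_a y'$ and $y\succ_b y'\succ_b x\succ_b x'$, so that $x'$ is a decoy for $x$ and $y'$ is a decoy for $y$. Under AAR with full attention, $x$ and $y$ each have probability $1/2$ in $\{x,y\}$. In $\{x,y,x'\}$ their probabilities are $5/12$ and $4/12$. The decoy puts $x$ ahead of $y$, but it lowers the probability of $x$.

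Now let the DM choose the alternative whose worst rank is best, breaking ties uniformly. This is a stochastic version of the fallback rule of de Clippel and Eliaz (2012). She again splits evenly in $\{x,y\}$. But she chooses $x$ for sure from $\{x,y,x'\}$ and $y$ for sure from $\{x,y,y'\}$.
\end{example}

The second rule captures the preference reversal that decoy experiments are designed to detect (see Wedell, 1991). One would like to have a Falmagne theorem for it, or for some other rule with the same property. We show that no rule based on attribute ranks has both features.

Our main result (Theorem \ref{main}) is a dichotomy for all \emph{ordinal} rules, those that use nothing about a menu except its attribute rankings. We impose no functional form, monotonicity or efficiency. The DM may defer, and her attention to different attributes may be dependent. The set of relevant attributes may be varied by the analyst or held fixed. If the rule is a sum of rank scores, one for each attribute, then the population model is described by at most $kn2^{n-1}$ linear inequalities. If it is not, then for large $n$ every linear description needs at least $n^{cn}$ inequalities, where $c>0$ depends on the rule. Listing all $(n!)^k$ types is then optimal up to the constant in the exponent. There is no intermediate case. An arbitrarily weak interaction between two attributes, on menus of a single size, puts a rule on the second side.

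Thus the contrast between AAR and MAR is an instance of a general boundary. The boundary also answers the question about the two context effects. In the ranking sense used by Basu Mallik et al., both effects are produced by an additive rule with concave scores, and we give explicit inequalities for it (Proposition \ref{concave}). The reversal in Example \ref{eg} is impossible for every additive rule. It therefore rules out a concise linear characterization (Corollary \ref{effects}).

Our approach builds on the geometry of random utility. McFadden and Richter (1990) characterize mixtures of types by duality, and the test of Kitamura and Stoye (2018) works with the list of types. Fiorini (2004) explains Falmagne's theorem through network flows, and the additive half of our theorem is a direct application of his argument. Dardanoni et al.\ (2023) and Filiz-Ozbay and Masatlioglu (2023) study mixtures of boundedly rational types, using richer data or an order on the types to obtain identification. We leave the distribution of types unrestricted.

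The closest work is Davis-Stober et al.\ (2018). They measure the size of linear descriptions with auxiliary variables, known as extension complexity, for four models of binary choice. They obtain $2^{\Theta(n)}$ for linear, weak and interval orders, and bounds of $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for semiorders. A lower bound of the form $2^{\Omega(n)}$ would say nothing in our setting, where the data themselves have that size. We need a superexponential bound, and we need it for every non-additive rule.

The proof borrows several ideas. The link with nonnegative rank is due to Yannakakis (1991). Our reduction to a rule with as few attributes as possible is a finite version of the theory of cores (Bodirsky, 2007; Mottet and Pinsker, 2021). Lemma \ref{trace} uses the trace norm method of Matou\v sek, Nikolov and Talwar (2020). The hard matrix is of the type studied by G\"o\"os, Jain and Watson (2018). Their bound loses a logarithm in the exponent, which is exactly the factor we need. The theorem of Kothari, Meka and Raghavendra (2017) avoids this loss but requires a larger alphabet than $n$ alternatives can encode in our construction. We therefore prove the required bound in full, crediting its ingredients there.

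Section \ref{model} sets out the model, and Section \ref{dich} proves the dichotomy. Section \ref{context} treats the two context effects, and Section \ref{concl} concludes. Appendix A proves the bound on nonnegative rank.

\section{Model}\label{model}

Write $[k]=\{1,\dots,k\}$ for the set of attributes. A \emph{profile} on a finite set of alternatives is a list $\Theta=(\succ_a)_{a\in[k]}$ of strict linear orders on it. An alternative \emph{dominates} another if it is ranked higher on every attribute. The rank of $x$ in a menu $S$ is $V(x,a,S)=|\{y\in S:x\succeq_a y\}|$.

Let $\mathcal O$ be a finite nonempty set of observed conditions. In Basu Mallik et al.\ a condition is a set $A$ of relevant attributes, and all nonempty sets are observed. Ordinary stochastic choice data correspond to $|\mathcal O|=1$. We treat $A\in\mathcal O$ simply as a label, which covers both cases.

\begin{definition}[Ordinal rule]
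An ordinal rule $F$ assigns a number $F(x,S,A;\Theta)\ge0$ to every finite menu $S$, every $x\in S$, every $A\in\mathcal O$ and every profile $\Theta$ on $S$. These numbers satisfy $\sum_{x\in S}F(x,S,A;\Theta)\le1$ and are invariant under renaming the alternatives.
\end{definition}

The remaining probability goes to the default. Attention parameters are part of $F$, and so is any given joint distribution of attention over attributes. For example, AAR and MAR are
\[
\frac{2}{|S|(|S|+1)|A|}\sum_{a\in A}\gamma(a)V(x,a,S)
\qquad\text{and}\qquad
\prod_{a\in A:\,V(x,a,S)=|S|}\gamma(a)\prod_{a\in A:\,V(x,a,S)<|S|}\frac{1-\gamma(a)}{|S|-1},
\]
where $\gamma(a)\in(0,1]$ for AAR and $\gamma(a)\in(\frac12,1]$ for MAR.

A profile $\Theta$ on a set $X$ generates the \emph{data} $p_\Theta(x,S,A)=F(x,S,A;\Theta|_S)$, for $x\in S\subseteq X$ and $A\in\mathcal O$.

\begin{definition}[Population model]
For $|X|=n$, let $P_n(F)$ be the convex hull of the vectors $p_\Theta$ over all profiles $\Theta$ on $X$.
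\end{definition}

The data have $|\mathcal O|\,n2^{n-1}$ coordinates. If $k=1$ and the DM picks her top alternative, $P_n(F)$ is the random utility model.

\begin{definition}[Linear characterization]
A linear characterization of $P_n(F)$ with tolerance $\delta\ge0$ is a finite system of linear equations and weak inequalities, in the data $p$ and any number of auxiliary variables, with two properties:
\begin{itemize}
\item it has a solution for every $p\in P_n(F)$;
\item it has no solution when $p$ is at sup-norm distance more than $\delta$ from $P_n(F)$.
\end{itemize}
Its \emph{size} is the number of inequalities. It is \emph{exact} if $\delta=0$.
\end{definition}

Equations and auxiliary variables are not counted, and the coefficients are arbitrary reals. We call a family of characterizations \emph{concise} if its size is bounded by a polynomial in the number of data coordinates, that is, by $2^{O(n)}$.

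\begin{definition}[Additivity]
An ordinal rule $F$ is additive if there are real functions $w_a$ such that
\[
F(x,S,A;\Theta)=\sum_{a\in[k]}w_a\bigl(V(x,a,S),|S|,A\bigr).
\]
\end{definition}

The scores $w_a$ need not be linear or monotone in rank. AAR is additive. MAR is not additive once some observed $A$ contains two attributes $a$ and $b$: on a binary menu their interaction is a nonzero multiple of $(2\gamma(a)-1)(2\gamma(b)-1)$.

\section{The Dichotomy}\label{dich}

\begin{theorem}\label{main}
Let $F$ be an ordinal rule with $k$ attributes.
\begin{enumerate}
\item[(i)] If $F$ is additive, then $P_n(F)$ has an exact linear characterization of size $kn2^{n-1}$.
\item[(ii)] If $F$ is not additive, there is $c>0$ such that, for all large $n$, every linear characterization of $P_n(F)$ with tolerance at most $n^{-13}$ has size at least $n^{cn}$. An exact one of size $(n!)^k$ exists.
\end{enumerate}
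In particular, the population model has a concise linear characterization if and only if $F$ is additive.
\end{theorem}

The work lies in the lower bound. A failure of additivity gives a menu whose choice probability contains the product of two comparisons, one from each of two attributes. Copies of this menu reveal the position of an alternative in a two-dimensional grid. We use these positions to encode a system of parity constraints that has no small linear description. The obstacle is that the rankings are hidden and $F$ is arbitrary, so it is not clear that conditions on the data can force the rankings into the required shape. Sections \ref{reduced} and \ref{forcing} show that they can, once redundant attributes have been removed.

\subsection{Additive rules}

\begin{proof}[Proof of (i) and of the upper bound in (ii)]
For each attribute $a$, introduce variables $\phi_a(x,T)\ge0$ for $x\in T\subseteq X$, subject to
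\[
\sum_{x\in X}\phi_a(x,X)=1,\qquad
\sum_{x\in T}\phi_a(x,T)=\sum_{y\notin T}\phi_a(y,T\cup\{y\})\quad(\emptyset\ne T\ne X).
\]
These equations describe a unit flow from $X$ to $\emptyset$ in the lattice of subsets. Such a flow is a mixture of paths, and a path is a linear order. So the solutions are exactly the arrays in which $\phi_a(x,T)$ is the probability that $\{y:x\succeq_a y\}=T$, for some random order $\succ_a$. Any $k$ random orders have a joint distribution. Hence $p\in P_n(F)$ if and only if there are such flows with
\[
p(x,S,A)=\sum_a\sum_{T\ni x}\phi_a(x,T)\,w_a(|S\cap T|,|S|,A).
\]
This uses $kn2^{n-1}$ inequalities. For an arbitrary rule, use one nonnegative weight for each of the $(n!)^k$ profiles.
\end{proof}

\subsection{Interaction between attributes}\label{switch}

\begin{lemma}\label{lemswitch}
Suppose $F$ is not additive. Then $k\ge2$ and, after renumbering the attributes, there exist a condition $A_0$, a menu $S_0$ partitioned into $I$ and $J$, alternatives $x_0,i_1,i_2\in I$ and $j_1,j_2\in J$ (not necessarily distinct), and four profiles $\Theta^{\xi\zeta}$ on $S_0$, for $\xi,\zeta\in\{0,1\}$, with the following properties. For $a=1,2$, the alternatives $i_a$ and $j_a$ are adjacent in attribute $a$. The profiles differ only in the order of these two pairs, with $\xi=\one[i_1\succ_1j_1]$ and $\zeta=\one[i_2\succ_2j_2]$. Finally,
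\begin{equation}\label{kappa}
F(x_0,S_0,A_0;\Theta^{\xi\zeta})=\kappa_0+\kappa_1\xi+\kappa_2\zeta+\kappa\,\xi\zeta,\qquad\kappa\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the effect on $F(x,S,A;\cdot)$ of an adjacent swap in one attribute is never altered by an adjacent swap in another. Adjacent swaps connect all linear orders, so $F(x,S,A;\Theta)=\sum_af_a(\succ_a)$ for some functions $f_a$. Average this identity over the permutations of $S$ that fix $x$. The left side is unchanged, and each $f_a$ becomes a function of the rank of $x$. By invariance under renaming, the same functions serve for all $(x,S)$ with a given $|S|$. So $F$ is additive.

A non-additive rule therefore has two swaps, in different attributes, with nonzero interaction. Two pairs always form a bipartite graph, so the menu can be split into two parts that divide both pairs. Let $I$ be the part containing the alternative $x_0$ whose probability is affected.
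\end{proof}

We will use many copies of this menu at once. Given finite sets of \emph{probes} $m$ and \emph{markers} $c$, take disjoint copies $I^m$ of $I$ and $J^c$ of $J$, and put
\[
N_{m,c}(p)=p(x_0^m,\,I^m\cup J^c,\,A_0).
\]
In each attribute, group all copies of the same element of $S_0$ into a \emph{band}, except that in attribute $a\in\{1,2\}$ the copies of $i_a$ and $j_a$ form a single band. A profile is \emph{aligned} if in every attribute the bands are ranked as in the profiles $\Theta^{\xi\zeta}$. The order inside a band is free. For an aligned profile, $N_{m,c}$ is given by \eqref{kappa} with $\xi=\one[i_1^m\succ_1j_1^c]$ and $\zeta=\one[i_2^m\succ_2j_2^c]$.

The next lemma shows that heterogeneity cannot conceal an interaction.

\begin{lemma}\label{trace}
Let $F$ be non-additive, and let $F'$ be an additive rule with the same set $\mathcal O$ and any number of attributes. Then $P_n(F)\not\subseteq P_n(F')$ for large $n$.
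\end{lemma}

\begin{proof}
Index both probes and markers by $[q]^2$, and view $N(p)$ as a $q^2\times q^2$ matrix. Let $\|\cdot\|_*$ be the trace norm, the sum of the singular values.

Choose an aligned profile with $\xi=\one[m_1\ge c_1]$ and $\zeta=\one[m_2\ge c_2]$. Under $F$ it gives
\[
N=\kappa_0\,U\otimes U+\kappa_1\,\Delta\otimes U+\kappa_2\,U\otimes\Delta+\kappa\,\Delta\otimes\Delta,
\]
where $U$ is the $q\times q$ all-ones matrix and $\Delta$ is its lower triangular part. We have $\|U\|_*=q$. The singular values of $\Delta$ are $1/\bigl(2\sin\frac{(2j-1)\pi}{4q+2}\bigr)$ for $j\in[q]$, so $\|\Delta\|_*=\Theta(q\log q)$. The trace norm is multiplicative under tensor products. Hence $\|N\|_*=\Theta(q^2\log^2q)$.

Now take any profile for $F'$ and one of its attributes, with score $w(\cdot)=w_a(\cdot,|S_0|,A_0)$. Number all the alternatives from the bottom of this ranking. Let $h(m)$ be the position of $x_0^m$ and $r(m)$ its rank within $I^m$. Let $\theta_1(c)<\dots<\theta_{|J|}(c)$ be the positions of the members of $J^c$. The attribute contributes to $N_{m,c}$ the amount
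\[
w(r(m))+\sum_{l=1}^{|J|}\bigl[w(r(m)+l)-w(r(m)+l-1)\bigr]\,\one[h(m)>\theta_l(c)].
\]
Split the matrix $\one[h(m)>\theta_l(c)]$ according to the leading binary digit at which the two positions differ. This gives $O(\log q)$ matrices. Each consists of all-ones rectangles with disjoint row sets and disjoint column sets, and so has trace norm at most $q^2$ by the Cauchy--Schwarz inequality. Multiplying the rows by bounded numbers increases the trace norm by at most a constant factor, and the first term has trace norm $O(q^2)$. By convexity, $\|N(p)\|_*=O(q^2\log q)$ for all $p\in P_n(F')$. For large $q$ this excludes the data constructed above.
\end{proof}

\subsection{Reduced rules}\label{reduced}

Two rules are \emph{equivalent} if they have the same population model for every $n$. A rule is \emph{reduced} if no equivalent rule has fewer attributes. By Lemma \ref{trace}, a rule equivalent to a non-additive rule is non-additive. So it suffices to prove the lower bound for reduced rules, and these have $k\ge2$.

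Two profiles on the same set are \emph{twins} if they generate the same data. Restrictions of twins are twins. A profile is \emph{extreme} if its data form a vertex of the population model. We often use \emph{amalgamation}: finitely many extensions of one profile, by disjoint sets of new alternatives, have a common extension. This holds because it holds for each linear order separately.

\begin{lemma}\label{lemreduced}
Let $F$ be reduced, and let $\Theta$ be a profile on a finite set $C$.
\begin{enumerate}
\item[(a)] $\Theta$ is the restriction of an extreme profile.
\item[(b)] $\Theta$ has an extension $\Theta^+$ to a finite set $C^+$ with the following property. Every profile on a finite superset of $C^+$ whose restriction to $C^+$ is a twin of $\Theta^+$ has a twin that extends $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For profiles on the same set, write $\Theta\to\Theta'$ if every finite extension of $\Theta$ has a twin extending $\Theta'$. This relation is reflexive and transitive, and it implies that $\Theta$ and $\Theta'$ are twins. Call $\Theta$ \emph{stable} if $\Theta\to\Theta'$ implies $\Theta'\to\Theta$. By finiteness, every profile has a stable twin.

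For each $\Theta'$ with $\Theta\not\to\Theta'$, choose an extension of $\Theta$ that has no twin extending $\Theta'$. Let $\Theta^+$ be a common extension of these (and of $\Theta$). Then
\begin{equation}\label{plus}
\text{every twin of $\Theta^+$ restricts on $C$ to some $\Theta'$ with $\Theta\to\Theta'$.}
\end{equation}
If $\Theta$ is stable, then also $\Theta'\to\Theta$, and (b) follows.

\emph{Step 1: restrictions of stable profiles are stable.} Let $\Theta$ be stable, let $\Theta_0$ be a restriction of it, and suppose $\Theta_0\to\Theta_0'$. The profile $\Theta^+$ extends $\Theta_0$, so it has a twin extending $\Theta_0'$. By \eqref{plus} and stability, the restriction $\Theta'$ of this twin to $C$ satisfies $\Theta'\to\Theta$. Given any extension of $\Theta_0'$, amalgamate it with $\Theta'$, pass to a twin extending $\Theta$, and restrict. This shows that $\Theta_0'\to\Theta_0$.

It remains to prove that every profile is the restriction of a stable extreme profile. Suppose that $\Theta$ is not, and fix $n\ge|C|$.

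\emph{Step 2: a Ramsey argument.} We use the theorem of Fishburn and Graham (1993): for all $k$ and $n$ there is $L$ such that every linear order on $[L]^k$ is lexicographic, up to permuting and reversing coordinates, on some product of $k$ sets of size $n$. Applying it $k$ times, we may choose $L$ so that any $k$ orders have this form on a common such product.

Let $\Gamma$ be a profile on $[L]^k$ in which attribute $a$ ranks points by their $a$th coordinate, with ties broken arbitrarily. Write $p_\Gamma$ as a convex combination of vertices, and let $\Gamma'$ be a stable profile generating a vertex with positive weight. Take a product on which all rankings of $\Gamma'$ are lexicographic. Call a set of $n$ points in it \emph{scattered} if no two share a coordinate.

Every profile on $n$ alternatives occurs as the restriction of $\Gamma$ to a scattered set. On scattered sets only the leading coordinate of a lexicographic order matters. Hence there are a map $\sigma:[k]\to[k]$ and signs $\epsilon(a)$ such that, on every scattered set, ranking $a$ of $\Gamma'$ is ranking $\sigma(a)$ of $\Gamma$, reversed if $\epsilon(a)=-1$. If $\sigma$ were a permutation, then $\Gamma'$ would also contain every profile on $n$ alternatives, and hence $\Theta$. So $\sigma$ is not onto.

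\emph{Step 3: fewer attributes suffice.} Let $F^{\sigma,\epsilon}$ be the rule with attribute set $\sigma([k])$ that builds $k$ rankings in this way and then applies $F$. Clearly $P_n(F^{\sigma,\epsilon})\subseteq P_n(F)$. Take any vertex of $P_n(F)$ and a scattered set on which $\Gamma$ generates it. Restricting the convex combination to this set, and using that the point is a vertex, we see that $\Gamma'$ generates the same point. So the vertex lies in $P_n(F^{\sigma,\epsilon})$, and the two polytopes coincide.

Some pair $(\sigma,\epsilon)$ occurs for infinitely many $n$. Since $P_n$ is a projection of $P_{n+1}$, the corresponding rule is equivalent to $F$. This contradicts the assumption that $F$ is reduced.
\end{proof}

\subsection{Forcing comparisons through the data}\label{forcing}

The \emph{norm} of an affine function of the data is the sum of the absolute values of its coefficients, including the constant term.

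\begin{lemma}\label{lemforce}
Let $F$ be reduced, with $k\ge2$. Let $Y,Z_1,\dots,Z_k$ be disjoint finite sets, with $Y$ nonempty. Take a list of requirements of the form $x\succ_ax'$, where $x,x'\in Y\cup Z_a$, and let $L$ be the total number of alternatives and requirements. Then there exist a set $X$ of $O(L)$ alternatives containing all the given ones, an affine function $\Pi_0$ of norm $O(L)$, and affine functions $\eta_{y,z}$ of norm $O(1)$, with the properties below. The implied constants depend only on $F$.

Call a profile on $X$ \emph{valid} if it meets the requirements and its data satisfy $\Pi_0=0$ and $\eta_{y,z}=\one[y\succ_az]$ for all $a$, $y\in Y$ and $z\in Z_a$.
\begin{enumerate}
\item[(a)] For every profile $\Theta$ on $X$, either $\Pi_0(p_\Theta)\ge1$ or $\Theta$ has a valid twin.
\item[(b)] Any linear orders $\succ_a$ on the sets $Y\cup Z_a$ that meet the requirements extend to a valid profile.
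\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that each requirement compares a member of $Y$ with a member of $Z_a$. Otherwise, insert a new alternative of the other kind between the two.

\emph{Step 1: pins.} Suppose we want a tuple of alternatives to have a given profile $\Theta$. By Lemma \ref{lemreduced}(a), we can add new alternatives and extend $\Theta$ to an extreme profile. There is an affine function of the data on the enlarged tuple that is zero at this vertex and at least one at the data of every non-twin. We call this function a \emph{pin}. If the pin is zero, the original tuple carries a twin of $\Theta$. Conversely, if the tuple carries $\Theta$, amalgamation lets us place the new alternatives so that the pin is zero.

\emph{Step 2: reading a comparison.} Represent alternatives by points of $\mathbb R^k$, ranked on attribute $a$ by their $a$th coordinate. Since $F$ is reduced, every attribute $a$ affects it, so some adjacent swap in attribute $a$ changes some probability. Place one swapped alternative at the origin $o$. Place the other at a point $o_a$ whose $a$th coordinate is zero, and let $T_a$ be the rest of the menu.

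For small $\delta>0$ we obtain the following. Whenever $y$ is within $\delta$ of $o$ and $z$ is within $\delta$ of $o_a$ in the sup norm, the profile on $T_a\cup\{y,z\}$ depends only on whether $y\succ_az$, and a certain choice probability on this menu distinguishes the two cases. Rescaling this probability defines $\eta_{y,z}$.

\emph{Step 3: locating a point.} Call $o,o_1,\dots,o_k$ the \emph{centres}. For each centre $o'$ and attribute $b$, take the translate $T_b+o'$ and $k$ pairs of points $(z_r^-,z_r^+)$ within $\delta$ of $o_b+o'$. In coordinate $b$, put $z_r^-$ below $o'$ and $z_r^+$ above it. In every other coordinate, let the $k$ pairs span disjoint intervals.

Let $C$ consist of all these points and of the sets $T_a$. After a small perturbation, and with $\delta$ chosen to leave room for it, no point of $C$ shares a coordinate with another point of $C$ or with a centre. All points $x$ sufficiently close to a centre $o'$ then give the same profile on $C\cup\{x\}$.

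Suppose $C\cup\{x'\}$ carries a twin of this profile. We claim that $x'$ is within $\delta$ of $o'$. Fix $b$ and $r$. By Step 2, the menus $(T_b+o')\cup\{x,z_r^-\}$ and $(T_b+o')\cup\{x,z_r^+\}$ have different probabilities, so the same is true with $x'$ in place of $x$. The points $z_r^-$ and $z_r^+$ compare alike with $T_b+o'$. Hence $x'$ lies between them in some coordinate. Each coordinate other than $b$ can account for at most one of the $k$ pairs. So $x'$ lies between some pair in coordinate $b$, and $|x'_b-o'_b|<\delta$. This proves the claim.

\emph{Step 4: the function $\Pi_0$.} Let $\Theta_C$ be the profile of $C$, and take $\Theta_C^+$ on $C^+$ from Lemma \ref{lemreduced}(b). Let $\Pi_0$ be the sum of the following pins:
\begin{itemize}
\item one for the profile $\Theta_C^+$ on $C^+$;
\item for each $y\in Y$, one for the profile on $C\cup\{y\}$ with $y$ close to $o$;
\item for each $z\in Z_a$, one for the profile on $C\cup\{z\}$ with $z$ close to $o_a$;
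\item for each requirement between $y\in Y$ and $z\in Z_a$, one for the corresponding profile on $T_a\cup\{y,z\}$.
\end{itemize}
There are $O(L)$ pins of finitely many kinds, which gives the bounds on size and norm.

For (b), place $Y$ close to $o$ and $Z_a$ close to $o_a$, in the prescribed orders. This is possible because $o$ and $o_a$ share coordinate $a$. Then place the remaining alternatives by amalgamation.

For (a), suppose $\Pi_0<1$, so that every pin is zero. By Lemma \ref{lemreduced}(b) the profile has a twin extending $\Theta_C$, and the pins are zero for this twin too. Represent it by points, with $C$ in its original position. By Step 3, $Y$ lies within $\delta$ of $o$ and $Z_a$ lies within $\delta$ of $o_a$. By Step 2, each $\eta_{y,z}$ reads its comparison correctly, and the last group of pins enforces the requirements.
\end{proof}

\subsection{The lower bound}

Let $G=(W,E)$ be a graph with a distinguished vertex $v_0$. A \emph{labelling} is a vector $u\in[q]^E$. A \emph{colouring} is a list $f$ of functions $f_e:[q]\to\{0,1\}$, one for each edge. The pair $(f,u)$ \emph{violates} a vertex $v$ if
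\[
\sum_{e\ni v}f_e(u_e)\not\equiv\one[v=v_0]\pmod2.
\]
Let $D(f,u)$ be the number of violated vertices. Summing over $v$ shows that $D$ is odd, so $D\ge1$. The \emph{nonnegative rank} of a matrix is the least number of nonnegative matrices of rank one that add up to it.

\begin{proposition}\label{rank}
There is $\varepsilon>0$ such that the following holds for all large even $s$, with $q=s^{16}$. For some connected graph of maximum degree five with $|W|,|E|=\Theta(s^{160})$, the matrix with entries $D(f,u)-\frac12$ has nonnegative rank at least $q^{\varepsilon|E|}/|W|$.
\end{proposition}

The proof is in Appendix A. We now embed this matrix in the population model.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $F$ be reduced and non-additive. Take $G$ from Proposition \ref{rank} and put $Q=q^5$, so that $Q^2=s^{160}$. At each vertex, identify $[Q]$ with $[q]^5$ and read its elements as labellings of the incident edges, ignoring superfluous components.

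\emph{Step 1: the requirements.} In the construction of Section \ref{switch}, take one probe $m=(v,e)$ for each vertex $v$ and edge $e\ni v$, and one marker for each $c\in[Q+1]^2$. Let $Y$ consist of all the copies. Impose the following.
\begin{enumerate}
\item[(R1)] The profile on $Y$ is aligned. This takes $O(|Y|)$ requirements if we put a member of $Z_a$ between consecutive bands of attribute $a$.
\item[(R2)] For $a=1,2$, further members of $Z_a$ satisfy
\[
g^-_{a,1}\prec_ag^+_{a,1}\prec_ag^-_{a,2}\prec_a\dots\prec_ag^+_{a,Q+1}.
\]
Each $j_a^c$ lies between $g^-_{a,c_a}$ and $g^+_{a,c_a}$. Each $i_a^m$ lies between $g^+_{a,1}$ and $g^-_{a,Q+1}$.
\item[(R3)] For the probes $m$ at any one vertex, the alternatives $i_1^m$ appear in a fixed order in attribute 1. For the two probes at any one edge, the alternatives $i_2^m$ appear in a fixed order in attribute 2.
\end{enumerate}
Lemma \ref{lemforce} gives $\Pi_0$ and a set of $O(s^{160})$ alternatives. Given large $n$, choose an even $s$ with $s^{160}=\Theta(n)$ for which this set has at most $n$ elements. Add dummy alternatives to reach $n$.

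\emph{Step 2: cells.} Put
\[
\Pi_1=\sum_m\sum_{a=1,2}\sum_{h=1}^{Q+1}\Bigl(\eta_{i_a^m,\,g^-_{a,h}}-\eta_{i_a^m,\,g^+_{a,h}}\Bigr).
\]
For a valid profile, this counts the cases in which $i_a^m$ lies between $g^-_{a,h}$ and $g^+_{a,h}$. If also $\Pi_1=0$, every probe $m$ has a \emph{cell} $c\in[Q]^2$, defined by $g^+_{a,c_a}\prec_ai_a^m\prec_ag^-_{a,c_a+1}$ for $a=1,2$. By \eqref{kappa}, the function
\[
\chi_{m,c}=\frac1\kappa\bigl(N_{m,c}-N_{m,c+(1,0)}-N_{m,c+(0,1)}+N_{m,c+(1,1)}\bigr)
\]
is then one if $c$ is the cell of $m$, and zero otherwise.

\emph{Step 3: consistency.} Call $c$ \emph{illegal} for the probe $(v,e)$ if $c_2$ differs from the label that $c_1$ gives to $e$. Put
\[
\Pi_2=\sum_m\ \sum_{c\text{ illegal for }m}\chi_{m,c}+\sum_{(a,m,m')}\ \sum_{c\in[Q]^2}c_a\,(\chi_{m,c}-\chi_{m',c}),
\]
where $(a,m,m')$ ranges over the requirements $i_a^m\succ_ai_a^{m'}$ in (R3). For a valid profile with $\Pi_1=0$, this is a nonnegative integer. It is zero exactly when all cells are legal, the probes at each vertex share their first coordinate, and the probes at each edge share their second. In that case the second coordinates form a labelling $u$, and the first coordinates describe $u$ at each vertex.

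Conversely, every labelling $u$ arises in this way. Put the probes in the corresponding cells, break ties by (R3), and apply Lemma \ref{lemforce}(b). Let $p^u$ be the resulting data.

\emph{Step 4: valid inequalities.} Choose one probe $m(v)$ at each vertex. For a colouring $f$, put
\[
\Lambda_f=\sum_v\ \sum_{c:\ (f,c_1)\text{ violates }v}\chi_{m(v),c}\;-\;1.
\]
For a valid profile with $\Pi_1=\Pi_2=0$ and labelling $u$, we have $\Lambda_f=D(f,u)-1\ge0$. Since $Q=O(\sqrt n)$, the functions $\Pi_0,\Pi_1,\Pi_2,\Lambda_f$ have norm $O(n^{5/2})$. For large $n$, their norms, and hence their absolute values on $P_n(F)$, are at most $K=n^3$. Define
\[
\Psi_f=\Lambda_f+K\,\Pi_2+4K^2\,\Pi_1+8K^3\,\Pi_0.
\]
Then $\Psi_f(p_\Theta)\ge0$ for every profile $\Theta$. Indeed, if $\Pi_0\ge1$, the last term outweighs the rest. Otherwise we may replace $\Theta$ by a valid twin. If then $\Pi_1\ge1$, its term outweighs the first two. If $\Pi_1=0$ and $\Pi_2\ge1$, that term outweighs $\Lambda_f$. In the remaining case $\Psi_f=\Lambda_f\ge0$.

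Moreover, $\Psi_f(p^u)=D(f,u)-1$, and the norm of $\Psi_f$ is at most $14n^{12}\le n^{13}/2$.

\emph{Step 5: factorization.} Take a linear characterization of size $r$ with tolerance at most $n^{-13}$. By Step 4, $\Psi_f+\frac12\ge0$ on all its solutions. By Farkas' lemma, on the solution set $\Psi_f+\frac12$ is a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Evaluate this at a solution extending $p^u$. The coefficients depend only on $f$ and the slacks depend only on $u$, so $D-\frac12$ has nonnegative rank at most $r+1$. Proposition \ref{rank} now gives
\[
r+1\ge q^{\varepsilon|E|}/|W|=n^{\Omega(n)}.\qedhere
\]
\end{proof}

\section{The Attraction and Compromise Effects}\label{context}

\subsection{Both effects in ranking form}

Basu Mallik et al.\ define the Attraction Effect as a reversal in which of two alternatives is more likely to be chosen once a decoy is added. They define the Compromise Effect as the middle alternative of a triple being the most likely choice. They suggest that concave scores could deliver both. One such rule is
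\[
F(x,S,A;\Theta)=\frac1{|A|}\sum_{a\in A}\gamma(a)\,\frac{1-2^{-V(x,a,S)}}{|S|-1+2^{-|S|}},\qquad\gamma(a)\in(0,1].
\]
For this rule the auxiliary variables of Theorem \ref{main}(i) can be eliminated. Let every nonempty $A\subseteq[k]$ be observed. Given data $p$, put
\[
\rho_a(x,T)=2^{|T|}\sum_{S:\,x\in S\subseteq T}(-1)^{|S|-1}\left(1-\frac{|S|-1+2^{-|S|}}{\gamma(a)}\,p(x,S,\{a\})\right).
\]

\begin{proposition}\label{concave}
With $A=\{a,b\}$, this rule exhibits both effects in ranking form whenever $\gamma(b)/2<\gamma(a)<\gamma(b)$. For any $\gamma$, data $p$ belong to its population model if and only if $p(x,S,A)=\frac1{|A|}\sum_{a\in A}p(x,S,\{a\})$ and, for all $a$ and $x\in T\subseteq X$,
\[
\sum_{y\in T}\rho_a(y,T)=1,\qquad\sum_{T':\,T\subseteq T'\subseteq X}(-1)^{|T'\setminus T|}\rho_a(x,T')\ge0.
\]
\end{proposition}

\begin{proof}
On a triple the scores are proportional to $4,6,7$. In Example \ref{eg}, $y$ is more likely than $x$ in $\{x,y\}$ because $\gamma(b)>\gamma(a)$. In $\{x,y,x'\}$ the order is reversed, because $7\gamma(a)+6\gamma(b)>4\gamma(a)+7\gamma(b)$. When the two attributes rank a triple in opposite orders, the middle alternative scores $6\gamma(a)+6\gamma(b)$. This exceeds both $7\gamma(a)+4\gamma(b)$ and $4\gamma(a)+7\gamma(b)$.

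For the characterization, the binomial theorem gives
\[
2^{1-V(x,a,S)}=\sum_{T:\,x\in T\subseteq S}\bigl(-\tfrac12\bigr)^{|T|-1}\,\one[x\text{ is $\succ_a$-best in }T].
\]
By M\"obius inversion, $p(\cdot,\cdot,\{a\})$ is generated by a random order $\succ_a$ if and only if $\rho_a(x,T)$ is the probability that $x$ is best in $T$ under that order, for all $x\in T$. By Falmagne's theorem, such a random order exists exactly when the displayed conditions hold. The orders for different attributes can be drawn independently.
\end{proof}

\subsection{The strong effects}

A common experimental design makes each of two options the target in turn and compares their shares. This leads to stronger notions.

\begin{definition}
A rule has the \emph{strong Attraction Effect} if, for some $A$ and some profile in which $x$ dominates $x'$ and $y$ dominates $y'$,
\[
p(x,\{x,y,x'\},A)+p(y,\{x,y,y'\},A)>1.
\]
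It has the \emph{strong Compromise Effect} if, for some $A$ and some profile in which each attribute ranks $x',x,y,y'$ in this order or its reverse, the same inequality holds.
\end{definition}

The inequality holds if each target wins a majority. When the DM does not defer, it also holds if each added alternative raises the probability of its target. The fallback rule of Example \ref{eg} has both strong effects. Call a rule \emph{monotone} if raising $x$ in one ranking never lowers the probability of $x$.

\begin{corollary}\label{effects}
Let $F$ be an ordinal rule that has the strong Attraction Effect, or that is monotone and has the strong Compromise Effect. Then the smallest linear characterization of $P_n(F)$ has size $n^{\Theta(n)}$, both exactly and with tolerance $n^{-13}$.
\end{corollary}

\begin{proof}
Suppose $F$ is additive, and write $w_a(r)=w_a(r,3,A)$. The ranks of an alternative on different attributes can be chosen independently, so $\sum_a\min_rw_a(r)\ge0$. Moving constants between attributes, we may assume that all $w_a(r)\ge0$. Summing the probabilities over a triple gives $\sum_a\sum_rw_a(r)\le1$.

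In the attraction design, fix an attribute. The better of $x$ and $y$ has rank 3 in its triple, and the other has rank at most 2 in its own. So the attribute contributes at most $\sum_rw_a(r)$ to the sum of the two probabilities. In the compromise design it contributes $2w_a(2)$, which is at most $w_a(2)+w_a(3)$ for a monotone rule. In both cases the sum is at most one. Hence $F$ is not additive, and Theorem \ref{main}(ii) applies.
\end{proof}

\begin{remark}
Theorem \ref{main} bounds the number of linear inequalities. It does not bound the running time of algorithms. Nor does it exclude nonlinear conditions, or a briefly worded axiom with very many instances, such as that of McFadden and Richter (1990). It concerns unrestricted heterogeneity in rankings, and so is consistent with the characterization of MAR for a single profile. The constant $c$ produced by the proof is very small.
\end{remark}

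\section{Conclusion}\label{concl}

For ordinal rules with a fixed number of attributes and heterogeneous rankings, additivity is necessary and sufficient for a concise linear characterization. Nonlinear scores within an attribute cost nothing, and they yield both context effects in ranking form. Any interaction between attributes makes the model polynomially as large as its list of types, and the strong Attraction Effect requires such an interaction. A concise linear characterization of that effect must therefore restrict the heterogeneity in rankings or leave the class of ordinal rules.

We have taken the rule as given. It remains to be seen where the boundary lies when DMs also differ, in an unknown way, in the rule they use. It is also open whether semidefinite characterizations obey the same dichotomy.

\section{Appendix A}

This appendix proves Proposition \ref{rank}. We compare pairs $(f,u)$ with one, three and five violations, following the pattern of Rothvoss (2017) and G\"o\"os, Jain and Watson (2018). To pass between them, we divide the graph into small blocks. Inside a block we use the density-restoring partition of G\"o\"os et al.\ (2016) and G\"o\"os, Pitassi and Watson (2020). We separate the blocks by the conditioning device of Razborov (1992) and Bar-Yossef et al.\ (2004).

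Logarithms are to base two. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $s\to\infty$ with $\varepsilon$ fixed.

\subsection{The graph}

Put $d=160$. For every large even $s$ there is a 3-regular graph $H$ on $[s]$ in which at least $|U|/10$ edges leave each set $U$ with $|U|\le s/2$ (Bollob\'as, 1988). Let $W=[s]^d\times\{0,\dots,d\}$.

For each $j\in[d]$ and each line $L$ of $[s]^d$ in direction $j$, form a \emph{block of layer $j$}. It consists of a copy of $H$ on the \emph{entrances} $L\times\{j-1\}$, together with an edge from each entrance $(w,j-1)$ to the \emph{exit} $(w,j)$. Each block is connected and has $\ell=5s/2$ edges. The blocks partition $E$, and the graph is connected with maximum degree five. We identify a block with its set of edges.

Delete a set $\Phi$ of edges from a block. The components of its copy of $H$ with at most $s/2$ vertices then contain at most $20|\Phi|$ vertices in all, and at most one component is larger. So for an independent uniform entrance and exit,
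\begin{equation}\label{cut}
\Pr[\text{they are disconnected}]\le41|\Phi|/s.
\end{equation}

\subsection{States, rectangles and legs}

Write $z_e=f_e(u_e)$. The \emph{state} of $(f,u)$ is the list $t=(t_B)$, where $t_B$ is the set of vertices meeting an odd number of edges $e\in B$ with $z_e=1$. Every list of even subsets of the blocks' vertex sets is a state. Adding sets modulo two, the violated vertices are $\viol(t)=\{v_0\}+\sum_Bt_B$, and every odd subset of $W$ arises in this way. For uniform $(f,u)$ the vector $z$ is uniform. So all states contain the same number of pairs, a fraction at least $2^{-|E|}$ of the total. Let $\mu_t$ be the uniform distribution on the pairs in state $t$.

Suppose $D-\frac12$ has nonnegative rank $r$. Each term of a factorization has entries at most $|W|$. Writing each of its two factors as an integral of indicators of level sets gives
\[
D-\tfrac12=\sum_R\omega_R\one_R,\qquad\omega_R>0,\qquad\Omega:=\sum_R\omega_R\le r|W|.
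\]
Here each $R=R_1\times R_2$ is a \emph{rectangle}, the product of a set of colourings and a set of labellings. We assume that $\Omega\le q^{\varepsilon|E|}$ and derive a contradiction for a small absolute $\varepsilon$ and large $s$. Define a measure on triples by
\[
\nu_t(R,f,u)=\omega_R\,\one_R(f,u)\,\mu_t(f,u).
\]
Its total mass is $|\nu_t|=|\viol(t)|-\frac12$.

Draw $w^1,\dots,w^5,w^*$ independently and uniformly from $[s]^d$. \emph{Leg $i$} runs from the terminal $(w^i,0)$ to the hub $(w^*,d)$ through the vertices
\[
\bigl((w^*_1,\dots,w^*_j,w^i_{j+1},\dots,w^i_d),\,j\bigr),\qquad j=0,\dots,d.
\]
Its $j$th \emph{step} goes from an entrance to an exit of a block of layer $j$. This block, entrance and exit are independent and uniform. To \emph{toggle} a step is to add its two endpoints to $t_B$, where $B$ is its block. Toggling all steps of a leg adds its terminal and the hub to $\viol(t)$.

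Given the legs, draw a state uniformly among those whose only violation is the hub. For $J\subseteq[5]$ of odd size, let $t^J$ be obtained from it by toggling the legs in $J$. Given the legs, $t^J$ is uniform among the states with $\viol(t)=\sum_{i\in J}\{(w^i,0)\}$. Therefore
\begin{equation}\label{indep}
t^J\text{ is independent of leg $i$ whenever }i\notin J.
\end{equation}

Let $\mathcal I$ be the set of blocks used by the legs, so $|\mathcal I|\le5d$. Assign each other block independently, with equal probabilities, to one of two classes $\mathcal F$ and $\mathcal U$. Below, $\E$ averages over the legs, the states and this assignment, unless stated otherwise.

\subsection{Free legs}

Fix $\mathcal F$, $R$, $t_{\mathcal F}$ and $f_{\mathcal F}$, where subscripts denote restriction to those blocks. For labels $u'$ on the blocks outside $\mathcal F$, let
\[
\beta(u')=\bigl|\{u_{\mathcal F}:(u',u_{\mathcal F})\in R_2\text{ and every block $B\in\mathcal F$ is in state }t_B\}\bigr|.
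\]
Fix also a block $B\notin\mathcal F$ and the labels on all blocks outside $\mathcal F\cup\{B\}$. Then $\beta$ is an integer weight on $[q]^B$, of total at most $q^{|E|}$.

Partition its support into \emph{pieces} as follows, breaking ties by a fixed rule. If $Z$ is the part that remains, choose a maximal $\Phi\subseteq B$ such that, for some $\alpha\in[q]^\Phi$, the set $C=\{u_B\in Z:u_\Phi=\alpha\}$ has $\beta(C)\ge q^{-|\Phi|/2}\beta(Z)$. The empty set always qualifies. Remove the piece $C$, call $\Phi=\Phi(C)$ its \emph{fixed set}, and repeat. By maximality,
\begin{equation}\label{dense}
\beta(C\cap\{u_K=\alpha'\})\le q^{-|K|/2}\beta(C)\qquad\text{for all $K\subseteq B\setminus\Phi(C)$ and all $\alpha'$.}
\end{equation}
Also $|C|\le q^{\ell-|\Phi(C)|}$. Writing $Z_C$ for the set from which $C$ was removed, we get
\begin{equation}\label{moment}
\sum_C\frac{|C|}{q^\ell}\,q^{|\Phi(C)|/2}\le\sum_C\frac{\beta(C)}{\beta(Z_C)}\le1+|E|\ln q.
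\end{equation}
The last inequality compares the sum with a harmonic sum, using that the weights are integers.

A step in a block $B$ is \emph{open} if its endpoints are connected in $B\setminus\Phi$, where $\Phi$ is the fixed set of the piece containing $u_B$. Given the legs, $\mathcal F$, $R$, $t_{\mathcal F}$, $f_{\mathcal F}$ and $u_{\mathcal U}$, the set of open steps is a function of $u_{\mathcal I}$ alone.

Keep these objects fixed, and let $B\in\mathcal I$. Consider any value of $u_{\mathcal I\setminus\{B\}}$ and any piece $C$ of the resulting partition. Let $C'$ be either $C$ or the part of $C$ on which the set of open steps takes a given value. Call the colouring $f_B$ \emph{regular} if, for all these choices and all nonempty $K\subseteq B\setminus\Phi(C)$,
\begin{equation}\label{regular}
\Bigl|\sum_{u_B\in C'}\beta(u_B)\,(-1)^{\sum_{e\in K}f_e(u_e)}\Bigr|\le s^{-2|K|}\beta(C).
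\end{equation}
A leg is \emph{free} if all its steps are open and all its blocks have regular colourings. Whether a leg is free depends on the state only through $t_{\mathcal F}$, so toggling does not change the definition.

\begin{claim}\label{few}
For large $s$, at most a fraction $2^{-s^2}$ of the colourings $f_B$ are irregular.
\end{claim}

\begin{proof}
For uniform $f_B$, the sum in \eqref{regular} is a multilinear polynomial $P$ of degree $|K|$ in the independent signs $(-1)^{f_e(h)}$, $h\in[q]$. By \eqref{dense}, the squares of its coefficients add up to at most $q^{-|K|/2}\beta(C)^2$. Bonami's inequality states that $\|P\|_\tau\le(\tau-1)^{\deg P/2}\|P\|_2$ for $\tau\ge2$ (O'Donnell, 2014, Theorem 9.21). With $\tau=s^2$ and $q=s^{16}$, it gives $\|P\|_\tau\le s^{-3|K|}\beta(C)$.

By Markov's inequality, \eqref{regular} fails with probability at most $s^{-s^2}$. There are at most $q^{5d\ell}(2^{5d}+1)2^\ell=2^{O(s\log s)}$ conditions, so a union bound proves the claim.
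\end{proof}

\begin{claim}\label{toggle}
Fix the legs and $\mathcal F$. Let $t'$ be obtained from $t$ by toggling one step of leg $i$. Let $\mathcal E$ be an event that is determined by the set of free legs and implies that leg $i$ is free. Then $|\nu_t(\mathcal E)-\nu_{t'}(\mathcal E)|=O(|\nu_t|/s)$.
\end{claim}

\begin{proof}
Let $B$ be the block of the step. Summing out $u_{\mathcal F}$, we see that $\nu_t(\mathcal E)$ is a constant, the same for all states, times
\[
\sum_R\omega_R\sum_{f\in R_1}\ \sum_{u_{\mathcal U},u_{\mathcal I}}\beta(u_{\mathcal U},u_{\mathcal I})\,\one[\text{the blocks in $\mathcal U\cup\mathcal I$ are in state }t]\,\one_{\mathcal E}.
\]
Passing to $t'$ changes only the condition on $B$. Fix $R$, $f$, $u_{\mathcal U}$, $u_{\mathcal I\setminus\{B\}}$ and a piece $C$ with fixed set $\Phi$. This determines which colourings are regular and whether the step is open. We may assume that $f_B$ is regular and the step is open, since otherwise $\mathcal E$ fails on $C$. Then $\mathcal E\cap C$ is a disjoint union of at most $2^{5d}$ of the sets $C'$ in \eqref{regular}.

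By Fourier inversion, for each $C'$ and each $\alpha\in\{0,1\}^{B\setminus\Phi}$,
\[
\beta\bigl(C'\cap\{z_{B\setminus\Phi}=\alpha\}\bigr)=2^{-|B\setminus\Phi|}\bigl(\beta(C')+\vartheta\,\beta(C)\bigr),\qquad|\vartheta|\le(1+s^{-2})^\ell-1=O(1/s).
\]
The bits $z_\Phi$ are constant on $C$. Since the step is open, a path in $B\setminus\Phi$ joins its endpoints. Flipping the bits on this path is a bijection between the vectors $\alpha$ that put $B$ in state $t_B$ and those that put it in state $t'_B$. If there are $M$ of each, the contributions of $C$ to the two sums differ by $O(1/s)\,M2^{-|B\setminus\Phi|}\beta(C)$. By the same formula with $C'=C$, this is $O(1/s)$ times the weight of the part of $C$ in state $t_B$. Summing proves the claim.
\end{proof}

\begin{claim}\label{fresh}
If $|J|=3$ and $i\notin J$, then $\E\,\nu_{t^J}(\text{leg $i$ is not free})=O(\varepsilon)+o(1)$.
\end{claim}

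\begin{proof}
Fix a state $t$ with at most three violations. Its measure $\nu_t$ has mass between $\frac12$ and $\frac52$, and we normalize it to a probability distribution.

For a random variable $X$ with values in a finite set $\mathcal X$, write $\df(X\mid Y)=\log|\mathcal X|-H(X\mid Y)$, where $H$ is Shannon entropy. This quantity is nonnegative, obeys the chain rule, and increases with conditioning. We use two standard facts, together with their conditional versions:
\[
\E\,g(X)\le\df(X)+\log\Bigl(\frac1{|\mathcal X|}\sum_{x\in\mathcal X_0}2^{g(x)}\Bigr),\qquad
\Pr[X\in\mathcal X_1]\le\frac{\df(X)+1}{\log(|\mathcal X|/|\mathcal X_1|)}.
\]
Here $\mathcal X_0$ is any set containing the support of $X$, and $\mathcal X_1$ is any nonempty proper subset of $\mathcal X$.

Given $R$, the pair $(f,u)$ is uniform on the part of $R$ in state $t$. The mean of $1/\mu_t(R)$ is at most $2\Omega$. By Jensen's inequality, for large $s$,
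\[
\df(f,u\mid R)\le\log(2\Omega)+|E|\le2\varepsilon|E|\log q.
\]
The same bound holds for $\df(u\mid R,f)$ and for $\df(f\mid R,u)$.

Give the blocks independent uniform times in $[0,1]$, and apply the chain rule in the order of time. With probability $\frac12$ a block $B$ has time above $\frac12$. It is then preceded by all blocks with time below $\frac12$, and these form a uniformly random set $\mathcal S$ of the other blocks. Each layer has $|E|/(d\ell)$ blocks. So for a uniform block $B$ in any given layer,
\begin{equation}\label{entropy}
\E_{B,\mathcal S}\df(u_B\mid R,f,u_{\mathcal S})\le4d\varepsilon\ell\log q,\qquad
\E_{B,\mathcal S}\df(f_B\mid R,u,f_{\mathcal S})\le4d\varepsilon\ell\log q.
\end{equation}

Now condition on $t^J=t$ and consider one step of leg $i$. By \eqref{indep}, its block $B$, entrance and exit are still independent and uniform. Given all the legs, $\mathcal F$ is a uniform subset of the blocks outside $\mathcal I$. Its distribution is therefore at most $2^{5d}$ times that of a uniform subset of the blocks other than $B$. For a nonnegative quantity that depends only on $t$, $\mathcal F$ and this step, we may use the latter distribution at the cost of a constant factor.

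Whether the step is open depends on the legs only through the step itself and $\mathcal F$. Let $\mathcal S$ consist of the blocks outside $\mathcal F\cup\{B\}$. The partition on $B$ is determined by $(R,f,u_{\mathcal S})$. The first entropy fact and \eqref{moment} bound the mean of $\frac12|\Phi|\log q$ by
\[
\df(u_B\mid R,f,u_{\mathcal S})+\log(1+|E|\ln q).
\]
By \eqref{entropy}, the overall mean of $|\Phi|$ is at most $8d\varepsilon\ell+O(1)$. Under the enlarged distribution, $\Phi$ is independent of the entrance and exit. So by \eqref{cut}, the step fails to be open with probability $O(\varepsilon)+o(1)$.

Given the legs and $\mathcal F$, the set of irregular colourings of $B$ is determined by $(R,u,f_{\mathcal F})$. By Claim \ref{few} and the second entropy fact, $f_B$ is irregular with probability at most
\[
\bigl(\df(f_B\mid R,u,f_{\mathcal F})+1\bigr)/s^2.
\]
This bound depends on the legs only through $B$ and $\mathcal F$. By \eqref{entropy} with $\mathcal S=\mathcal F$, its mean is $O(s\log s)/s^2=o(1)$. Summing over the $d$ steps of the leg proves the claim.
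\end{proof}

\subsection{Proof of Proposition \ref{rank}}

Write $\nu=\nu_{t^{[5]}}$, so that $|\nu|\le\frac92$. When legs are toggled one at a time and step by step, every intermediate state has at most seven violations. So each use of Claim \ref{toggle} below costs $O(1/s)$.

Take two legs $i,i'$, and let $J$ consist of the other three. The terminals are distinct with probability $1-o(1)$, so $\E|\nu_{t^J}|=\frac52-o(1)$. Apply Claim \ref{fresh}, and then toggle both legs using Claim \ref{toggle}. This gives
\[
\E\,\nu(\text{legs $i$ and $i'$ are free})\ge\tfrac52-O(\varepsilon)-o(1).
\]
Next, toggling the four legs other than $i$ turns $t^{[5]}$ into $t^{\{i\}}$, which has a single violation. So
\[
\nu(\text{all legs other than $i$ are free})\le|\nu_{t^{\{i\}}}|+o(1)=\tfrac12+o(1).
\]
Let $\mathcal N$ be the number of free legs. Checking the cases $\mathcal N\le3$, $\mathcal N=4$ and $\mathcal N=5$ shows that
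\[
\binom{\mathcal N}{2}\le3+3\sum_{i=1}^5\one[\text{all legs other than $i$ are free}].
\]
Integrate this against $\nu$ and take expectations. There are ten pairs of legs, so
\[
25-O(\varepsilon)-o(1)\le3\cdot\tfrac92+3\cdot\tfrac52=21.
\]
This is false for a small absolute $\varepsilon>0$ and all large $s$. Hence $\Omega>q^{\varepsilon|E|}$, and $r\ge q^{\varepsilon|E|}/|W|$. \qed

\end{document}
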